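# One Bit vs. a Clock: Memory and Regret to the Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kearns, Mansour and Wortman proved that an experts algorithm whose weights depend only on differences of cumulative gains cannot have both constant regret to the average and sublinear regret to the best expert. We ask how much more an algorithm must remember, and give it $k$ states of memory in addition to the differences. For two experts we determine the optimal regret, up to a constant factor, for every $k$. Under constant regret to the average, a *single bit* lowers the regret to the best from $\Theta(T)$ to $\Theta(\sqrt T\log T)$. Further memory is then almost useless. The optimum is $(\frac14+o(1))\sqrt T\ln T$ whenever $k\to\infty$ and $k=o(T/\log T)$, and three states already come within 2.1% of it. The unrestricted rate $\Theta(\sqrt{T\log T})$ requires $\Omega(T)$ states, as many as a clock. For $N$ experts, one bit gives regret $O(\sqrt{T\log T\log(NT)})$, and this remains optimal up to order $T/(\log T\log N)$ states.

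## 1 Introduction

Even-Dar, Kearns, Mansour and Wortman [1] asked for algorithms that track the best of $N$ experts over $T$ trials while never falling more than a constant behind the experts' average. They showed that the standard algorithms fail for a common reason. Exponential Weights, Follow the Perturbed Leader and Prod are *difference algorithms*: on two experts with binary gains, their weights are a function of the difference of the cumulative gains. For any such algorithm, the worst-case regrets to the best and to the average have product $\Omega(T)$. Using restarts, the same authors obtained constant regret to the average with regret $O(\sqrt T\log T)$ to the best. Later algorithms reached the optimal $O(\sqrt{T\log T})$ [2, 3].

Each of these successful algorithms remembers something besides the differences, such as a record of its restarts, a discounted sum, or the time. This paper asks how much of that memory is needed. We let an algorithm see the exact differences for free and keep one of $k$ additional states, so that $k=1$ gives a difference algorithm. Figure 1 shows the answer.

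| Experts | States | Optimal regret to the best |
|---|---|---|
| $2$ | $k=1$ | $\Theta(T)$, by [1] |
| $2$ | $2\le k\le T/\ln T$ | $\Theta(\sqrt T\log T)$ |
| $2$ | $T/\ln T\le k\le T$ | $\Theta\big(T\sqrt{(\log T)/k}\big)$ |
| $2$ | $k\ge T$ | $\Theta(\sqrt{T\log T})$, the unrestricted rate |
| $N=T^{o(1)}$ | $k\to\infty$, $k=o(T/\log T)$ | $(\frac12+o(1))(1-\frac1N)\sqrt T\ln T$ |
| any $N$ | $2\le k\le cT/(\log T\log N)$ | $\Theta\big(\sqrt{T\log T\log(NT)}\big)$ |

**Fig. 1.** Results when the regret to the average must be at most 1. Here $c>0$ is an absolute constant. The theorems also cover larger allowances.

Why should one bit help? A difference algorithm earns a profit over the average while an expert pulls ahead, but returns it as the expert falls back. Restarting lets the algorithm keep the profit, which then pays for more aggressive updates. This seems to require remembering how many restarts have occurred and where the last one was. We place the restarts on a fixed grid and let the aggressiveness fall as well as rise. The current differences then determine the phase up to two possibilities. The resulting bound improves on the $O(\sqrt{T\log N}(\log T+\log\log N))$ bound of the *Phased Aggression* algorithm of [1].

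The lower bounds are the main work. An algorithm with little memory can be led around a cycle on which it loses to the average, and it cannot tell how often the cycle has been repeated. It must therefore always hold enough in reserve to repeat the cycle until time $T$. We show that this limits its lead over the average to growth by a factor of about $e$ for each $\sqrt T$ of difference between the experts. The difficulty is to find the cycles. With $k$ close to $T$ there are about $T^{3/2}$ relevant pairs of a difference and a state, so a given sequence need not repeat any of them.

One consequence is that the $\sqrt T\log T$ in [1] is not an artifact of the analysis. It is the optimal rate for a class of algorithms that includes theirs and extends almost up to those with a full clock.

**Related Work:** Kapralov and Panigrahy [2] obtained regret $O(\sqrt{T\log T})$ using a discounted sum, and gave another proof of the product bound for $k=1$. Sani, Neu and Lazaric [3] obtained the same overhead over any base algorithm by storing a real-valued weight. This gives $O(\sqrt{T\log(NT)})$ for $N$ experts. Sharp two-expert trade-offs are due to Koolen [4], Andoni and Panigrahy [5], and Zhang and Ramdas [6], building on Cover [7]. Their strategies use the time or a discounted sum. Gofer and Mansour [8] proved lower bounds for weights given by the gradient of a fixed potential, which again use no additional state. We know of no earlier lower bound that separates any $k\ge2$ from unrestricted algorithms.

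In finite-memory universal prediction [9, 10], all memory is counted and the horizon is infinite. We borrow from that literature the repetition of cycles, and the counting of states through a family of threshold sequences. A threshold adversary also underlies the general lower bound of [1]. Work on experts with memory sublinear in $N$ [11] concerns the cost of storing the cumulative gains, whose differences are free here.

## 2 Preliminaries

At each time $t\le T$, an algorithm $A$ chooses a distribution $p_t$ over $N\ge2$ experts, observes gains $g_t\in[0,1]^N$, and earns $p_t\cdot g_t$. Write $G_{i,t}$, $G_{avg,t}$ and $G_{A,t}$ for the cumulative gains of expert $i$, of the average, and of $A$. Define the leads over the average by
$$z_{i,t}=G_{i,t}-G_{avg,t},\qquad W_t=G_{A,t}-G_{avg,t}.$$
The regret to the best is $\max_i z_{i,T}-W_T$. We call $A$ *$B$-safe* if $W_T\ge-B$ on every sequence. Since a sequence can be padded with zero gains, worst-case guarantees at time $T$ hold at all earlier times.

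A *$k$-state difference algorithm* has a state $s_t$ in a set of size $k$, a fixed initial state, and two deterministic maps
$$p_t=f(z_{t-1},s_{t-1}),\qquad s_t=\tau(z_{t-1},s_{t-1},g_t).$$
The maps are arbitrary and may depend on $T$, $N$ and $B$. We call $(z_t,s_t)$ the *configuration*. Let $R_N(k)$ be the infimum of the worst-case regret to the best over all $B$-safe $k$-state difference algorithms. It is nonincreasing in $k$.

Throughout, $B\ge1$ and
$$L=\ln\frac{\sqrt{T\log_2N}}{B},\qquad \sigma=1-\frac1N .$$
For two experts and $B=1$, we have $L=\frac12\ln T$. Each $z_i$ changes by at most $\sigma$ per step.

## 3 Escaping the Difference Frontier with One Bit

**Theorem 1.** *(a) If $L\ge1$, then $R_N(2)\le10\sqrt{TL(L+\ln N)}$.*

*(b) Fix $k\ge3$. If $L\to\infty$ and $\ln N=o(L)$, then $R_N(k)\le(\kappa_k+o(1))\,\sigma L\sqrt T$, where*
$$\kappa_k=\Big(\sqrt{(k-1)(k-2)}\,\ln\frac{k-1}{k-2}\Big)^{-1}.$$
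*In particular, $\kappa_3<1.021$ and $\kappa_k\to1$ as $k\to\infty$.*

### 3.1 An Algorithm with Reversible Restarts

As in Phased Aggression [1], we mix the uniform distribution with a no-regret algorithm, and the profit of earlier phases pays for later ones. For $\eta>0$, let $q(z)$ be the Exponential Weights distribution, $q_i(z)\propto e^{\eta z_i}$, and let
$$\Lambda_t=\frac1\eta\ln\Big(\frac1N\sum_i e^{\eta z_{i,t}}\Big).$$
Jensen's inequality gives $\Lambda_t\ge0$. Also $|\Lambda_t-\Lambda_{t-1}|\le\sigma$ and $\max_i z_{i,t}\le\Lambda_t+(\ln N)/\eta$. If $\bar g_t$ is the average gain at time $t$, Hoeffding's lemma gives
$$\Lambda_t-\Lambda_{t-1}\le q(z_{t-1})\cdot g_t-\bar g_t+\eta/8. \tag{1}$$

Fix $k\ge2$, a grid spacing $H\ge1$ and an integer $J\ge1$. Let $\rho=2$ if $k=2$, and $\rho=(k-1)/(k-2)$ otherwise. For $0\le j\le J$, put
$$\gamma_j=\frac{\rho^{\,j-J}}{kH},\qquad b_j(u)=\min\{1,\ \gamma_j\max\{u-jH,0\}\}.$$
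The algorithm appears in Figure 2.

```
ReversibleRestarts(k, H, η, J)
j = 0
for t = 1 : T do
    b = b_j(Λ_{t-1})
    Play p_t = b·q(z_{t-1}) + (1-b)·uniform, and observe g_t
    if j < J and Λ_t ≥ (j+k-1)H then j = j+1
    else if Λ_t ≤ (j-1)H then j = j-1
end
```

**Fig. 2.** The *ReversibleRestarts* algorithm. Only $j \bmod k$ needs to be stored.

**Lemma 1.** *Let $E=T(\sigma^2+\eta kH/4)$, and suppose that*
$$(k-1)H^2-1\ge(\rho-1)E\qquad\text{and}\qquad\gamma_0E\le2B. \tag{2}$$
*Then* ReversibleRestarts *is a $B$-safe $k$-state difference algorithm, and its regret to the best is at most $(J+k)H+(\ln N)/\eta+B$.*

*Proof.* Let $I_j=((j-1)H,(j+k-1)H)$ for $j<J$, and $I_J=((J-1)H,\infty)$. Since $\Lambda$ moves by less than $H$ per step, it lies in $I_j$ after each update of the phase $j$. Intervals with distinct indices congruent modulo $k$ are disjoint. Hence $z_t$ and $j\bmod k$ determine $j$, and $k$ states suffice.

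We follow the potential $P_j(\Lambda)$, where $P_j(u)=\int_{-\infty}^u b_j(v)\,dv\ge0$. It starts at zero. The function $b_j$ is $\gamma_j$-Lipschitz and is at most $\gamma_jkH$ on $I_j$. By (1), a step played in phase $j$ satisfies
$$P_j(\Lambda_t)-P_j(\Lambda_{t-1})\le b_j(\Lambda_{t-1})(\Lambda_t-\Lambda_{t-1})+\frac{\gamma_j\sigma^2}2\le W_t-W_{t-1}+\frac{\gamma_jE}{2T}.$$

A change from phase $j$ to $j-1$ does not affect the potential, because $P_j$ and $P_{j-1}$ both vanish when $\Lambda\le(j-1)H$.

A change from $j$ to $j+1$ occurs at $\Lambda=(j+k-1)H+r$ with $0\le r<1$. Neither $b_j$ nor $b_{j+1}$ has reached its cap there, so the potential falls by
$$\frac{\gamma_j}2\Big[((k-1)H+r)^2-\rho\,((k-2)H+r)^2\Big].$$
The bracket equals $H^2+2Hr-r^2$ if $k=2$, and $(k-1)H^2-(\rho-1)r^2$ if $k\ge3$. In both cases it is at least $(k-1)H^2-1$. By (2), the fall is at least $(\gamma_{j+1}-\gamma_j)E/2$.

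Let $m$ be the highest phase reached. Each change $j\to j+1$ with $j<m$ has occurred at least once. Summing, we find that in the final phase $j$,
$$P_j(\Lambda_T)\le W_T+\frac{\gamma_mE}2-\frac{(\gamma_m-\gamma_0)E}2\le W_T+B.$$
This proves safety. Finally, $P_j(\Lambda_T)\ge\Lambda_T-(J+k)H$. For $j<J$ the right side is negative, and for $j=J$ this holds because $b_J=1$ on $[(J+k)H,\infty)$. The regret bound follows. □

### 3.2 Proof of Theorem 1

(a) Take $H=2\sqrt{T(1+(\ln N)/L)}$, $\eta=H/T$ and $J=\lceil L/\ln2\rceil$. Then $E\le T+H^2/2\le H^2-1$. Also $H\le4\sqrt{T\log_2N}=4Be^L$, so $\gamma_0E\le2^{-J}H/2\le2B$. Thus (2) holds.

Since $J+2\le4.5L$, the first term in Lemma 1 is at most $9\sqrt{TL(L+\ln N)}$. Each of the other two is at most $\frac12\sqrt{TL\ln N}$.

(b) The hypotheses imply $T\to\infty$. Take $\eta=\sqrt{(\ln N)/(TL)}=o(1/\sqrt T)$, and let $H>0$ give equality in the first condition of (2). Then
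$$H=(1+o(1))\,\sigma\sqrt{\frac{T}{(k-1)(k-2)}},\qquad E=O(T).$$
As $\sqrt T\le Be^L$, the second condition holds for some $J=L/\ln\rho+O(1)$. Now $JH=(\kappa_k+o(1))\sigma L\sqrt T$, and the remaining terms in Lemma 1 are $o(L\sqrt T)$. □

## 4 A Coarse Clock for Two Experts

An algorithm with somewhat fewer than $T$ states cannot count the steps. It can still count how often the difference between the experts has crossed a cell of a coarse grid, and change its weights only at those times.

**Theorem 2.** *If $N=2$, $L\ge4$ and $T/L\le k\le T$, then $R_2(k)\le20\,T\sqrt{L/k}$.*

*Proof.* Let $d=G_1-G_2$, $\ell=6T/k\in[6,6L]$ and $\theta=\sqrt{L/(T\ell)}$. Since $T\ge e^{2L}$, we have $\ell\le T$ and $\theta\ell\le1/4$.

The algorithm keeps an anchor $a\in\ell\mathbb Z$ and a counter $n$, both initially zero. Whenever $|d-a|\ge\ell$, it moves $a$ by $\ell$ toward $d$ and increments $n$. Just after a move, $|d-a|<1$. Each move therefore takes at least $\ell/2$ steps, so $n+1\le3T/\ell$. Between steps $|d-a|<\ell$, so $d$ and the parity of $a/\ell$ determine $a$. Hence $6T/\ell=k$ states suffice.

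Define the nonnegative convex functions
$$\Phi_n(y)=\frac1\theta\ln\big(1+2\theta B\,e^{-4n\theta^2\ell^2}\cosh\theta y\big),$$
which satisfy $|\Phi_n'|<1$. The algorithm puts weight $(1+\Phi_n'(a))/2$ on expert 1.

We use the inequality $e^{v-v^2}\le1+v$ for $|v|\le1/2$, as in the analysis of Prod [12]. For $|x|\le2\ell$ it gives $e^{\pm\theta x-4\theta^2\ell^2}\le1\pm\theta x$, and therefore
$$\Phi_{n+1}(a+x)\le\Phi_n(a)+\frac1\theta\ln\big(1+\theta x\,\Phi_n'(a)\big)\le\Phi_n(a)+x\,\Phi_n'(a). \tag{3}$$

Let $\Psi=\Phi_n(a)+(d-a)\Phi_n'(a)$. Initially $\Psi\le2B$. While $a$ and $n$ are fixed, $\Psi$ changes exactly as $2W$ does. When the anchor moves, the new $\Psi$ is at most $\Phi_{n+1}(d)$ by convexity, and this is at most the old $\Psi$ by (3). Applying (3) once more, we have at all times
$$2W+2B\ge\Psi\ge\Phi_{n+1}(d)\ge\max\Big\{0,\ |d|-\frac1\theta\ln\frac1{\theta B}-12\theta\ell T\Big\}.$$
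So the algorithm is $B$-safe. Since $1/(\theta B)=e^L\sqrt{\ell/L}\le e^{2L}$, its regret $|d|/2-W$ is at most $7\sqrt{TL\ell}+B\le20\,T\sqrt{L/k}$. □

## 5 Matching Lower Bounds

We now show that the preceding bounds are optimal. The first lower bound treats a moderate number of experts and has the sharp leading constant. The second supplies the dependence on $N$.

**Theorem 3.** *For each $0<\epsilon\le1/10$ there is an $L_\epsilon$ such that, if $L\ge L_\epsilon$, $\log_2N\le L$ and $k\le T$, then*
$$R_N(k)\ge\sigma\min\Big\{(1-4\epsilon)L\sqrt T,\ \frac{\epsilon^3}{12}\,T\sqrt{L/k}\Big\}-2\sqrt T .$$
*The bound for $k=T$ holds for every $B$-safe algorithm, whatever its memory.*

**Theorem 4.** *Let $n=\lfloor\log_2N\rfloor$. If $8\le L\le2n$ and $k\le T/(32Ln)$, then $R_N(k)\ge\sqrt{TLn}/40$.*

Together with the upper bounds, these give the results in Figure 1.

**Corollary 1.** *For $L$ larger than an absolute constant, the following hold, with absolute implied constants in (i) and (ii).*

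*(i) For every $k\ge2$,*
$$R_2(k)=\Theta\Big(\min\Big\{L\sqrt T,\ T\sqrt{L/\min\{k,T\}}\Big\}\Big).$$

*(ii) If $2\le k\le T/(32L\log_2N)$, then $R_N(k)=\Theta\big(\sqrt{TL(L+\ln N)}\big)$.*

*(iii) If $L\to\infty$, $\ln N=o(L)$, $k\to\infty$ and $k=o(T/L)$, then $R_N(k)=(1+o(1))\,\sigma L\sqrt T$.*

*Proof.* Part (i) combines Theorems 1(a), 2 and 3, with $\epsilon=1/10$. In (ii), Theorem 1(a) is matched by Theorem 3 when $\log_2N\le L$, and by Theorem 4 otherwise. For (iii), apply Theorem 3 with arbitrarily small fixed $\epsilon$, and Theorem 1(b) with an arbitrarily large fixed number of states. □

We do not determine the leading constant for each fixed $k$, or the trade-off for large $N$ above the range in (ii).

For two experts, the proof of Theorem 3 uses the memory restriction only on sequences of the gain vectors $(1,0)$ and $(0,1)$. On these sequences, the *BestAverage* algorithm of [1] needs only the phase number and the difference at its last restart, which take $O(\log^2T)$ values together. The same is true of Phased Aggression run on Exponential Weights. The theorem therefore applies to both.

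### 5.1 Threshold Sequences

Fix a $B$-safe algorithm and call $V=B+W$ its *wealth*. Then $V\ge0$ on every sequence of length at most $T$.

In both proofs the adversary chooses between two gain vectors, labelled by a sign $x=\pm1$. The sum $d$ of the signs determines $z$, so a configuration is a pair $(d,s)$. A step changes the wealth by $bx$, where the *bet* $b=b(d,s)$ depends only on the configuration.

Given a quadratic polynomial $Q$, the *$Q$-rule* plays $x=1$ if $b\le Q'(d)$, and $x=-1$ otherwise. The *slack* is $S=Q(d)-V$.

**Lemma 2.** *Let $Q$ have leading coefficient $\lambda>0$.*

*(a) A step of the $Q$-rule increases the slack by $\lambda+|b-Q'(d)|$.*

*(b) Suppose a sequence of length $t\le T$ contains a nonempty block of $Q$-rule steps that begins and ends in the same configuration. Then its final wealth is at least $\lambda(T-2t)$.*

*Proof.* Part (a) follows from $Q(d+x)-Q(d)-bx=\lambda+(Q'(d)-b)x$.

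For (b), let the block have length $m\le t$. It returns $d$ to its starting value, so by (a) it lowers the wealth by at least $\lambda m$. Insert $\lfloor(T-t)/m\rfloor$ further copies directly after it. Each copy produces the same bets, and the bets on the rest of the sequence are unchanged. The new sequence has length at most $T$, and its final wealth is lower by at least $\lambda(T-t-m)$. That wealth must be nonnegative. □

### 5.2 Proof of Theorem 3

Let $x=1$ denote the gains $(1,0,\dots,0)$, and $x=-1$ the gains $(0,1,\dots,1)$. Then $z_1=\sigma d$ and $b=p_1-1/N$. Set
$$M=\Big\lfloor\min\Big\{(1-4\epsilon)L\sqrt T,\ \frac{\epsilon^3}{12}T\sqrt{L/k}\Big\}\Big\rfloor,\qquad\theta=\frac{(1-2\epsilon)L}{M},\qquad\delta=\frac{16M}{\epsilon^2T}.$$
Our goal is a sequence that reaches $d=M$ with wealth at most $\sqrt T$.

The hypotheses give $e^{2L}\le TL$, and hence $T\ge e^L$. Also $\epsilon^3\sqrt{TL}/12-1\le M\le L\sqrt T$. For $L_\epsilon$ large enough, it follows that $\theta\le\epsilon$, $\delta\le1/2$, $\theta M\ge2$ and $\epsilon T\ge4$. Moreover,
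$$(1-2\epsilon)\,\theta^2T\ge\frac{(1-2\epsilon)^3}{(1-4\epsilon)^2}\ge\frac1{1-2\epsilon}\ge e^{2\epsilon}. \tag{4}$$

For a parameter $h\in[B,Be^{\epsilon L}]$ and integers $j\ge0$, define
$$Z_j=he^{\epsilon j},\qquad y_j(d)=\theta d+2-\epsilon j,\qquad Q_j(d)=Z_j\big(1+y_j(d)^2\big).$$
The adversary in Figure 3 keeps the wealth below these parabolas, whose vertices move up and to the right as $j$ grows. We first show that the algorithm cannot afford to let $d$ approach the current vertex. We then choose $h$ so that the procedure finishes quickly.

```
Climb(h)
j = 0
while d < M and fewer than ⌊εT⌋ steps have been played do
    Play one step of the Q_j-rule
    if the new configuration occurred earlier in stage j
       (counting the one in which the stage began) then
        j = j+1                      // stage ends by repetition
    else if y_j(d) ≥ 3 then
        j = j+1                      // stage ends by escape
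end
```

**Fig. 3.** The adversary for Theorem 3. The index $j$ is the *stage*.

**Lemma 3.** *Throughout* Climb$(h)$*, the slack $S=Q_j(d)-V$ is nondecreasing and at least $4h$, and $Q_j(d)\le he^{\theta M+2}$. Every step starts with $\sqrt\epsilon\le y_j(d)<3$ and $|d|<M$.*

*Proof.* Initially $S=5h-B\ge4h$, and steps increase $S$ by Lemma 2(a). At a change of stage, writing $y=y_j(d)$, the slack increases by
$$Q_{j+1}(d)-Q_j(d)=Z_j\int_0^\epsilon e^u(y-u-1)^2\,du\ge0. \tag{5}$$
The identity follows by differentiating $e^u(1+(y-u)^2)$. For an escape we have $y\ge3$, so (5) is at least $2(Z_{j+1}-Z_j)$.

Let $\Pi=e^{2\epsilon}Z_i$, where $i$ is the latest stage that ended by repetition, and let $\Pi=0$ if there is none. The leading coefficient of $Q_i$ is $\theta^2Z_i$, and at most $\epsilon T$ steps are played. Lemma 2(b) and (4) therefore give $V\ge\Pi$ throughout.

We claim that in stage $j$,
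$$S+\Pi\ge e^\epsilon Z_j .$$
This holds initially and is preserved by steps. If stage $j$ ends by repetition, the new value of $\Pi$ is $e^\epsilon Z_{j+1}$, which suffices. If it ends by escape, $S$ grows by at least $2(Z_{j+1}-Z_j)\ge e^\epsilon(Z_{j+1}-Z_j)$. This proves the claim.

Consequently $Z_j(1+y_j(d)^2)=S+V\ge e^\epsilon Z_j$, so $|y_j(d)|\ge\sqrt\epsilon$. The quantity $y_j(d)$ starts at 2 and moves by at most $\epsilon$ at each step or change of stage. It cannot change sign, so $y_j(d)\ge\sqrt\epsilon$ always. In particular, $d>-2/\theta\ge-M$.

A step raises $y_j(d)$ by at most $\theta\le\epsilon$. If the result is at least 3, the change of stage lowers it by $\epsilon$. Thus every step starts with $y_j(d)<3$.

Finally, $1+y^2\le e^y$ for $y\ge0$, so $Q_j(d)\le he^{\theta d+2}\le he^{\theta M+2}$. □

To delay the adversary, the algorithm must bet close to the threshold $Q_j'(d)$, and must do so from many distinct configurations. The next lemma shows that it has too few configurations to do this for every $h$.

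**Lemma 4.** *For some $h\in[B,Be^{\epsilon L}]$,* Climb$(h)$ *reaches $d=M$.*

*Proof.* Consider the triples $(d,s,j)$ with $|d|<M$ and $0<y_j(d)<3$. This set does not depend on $h$, and its size is at most $2Mk(3/\epsilon+1)\le7Mk/\epsilon$. By Lemma 3, every step starts from such a triple. No two steps of a run start from the same one, since a repetition ends the stage.

Say that a triple *matches* $h$ if
$$|b(d,s)-Q_j'(d)|\le\delta\,Q_j'(d).$$
For a fixed triple, $Q_j'(d)=2\theta he^{\epsilon j}y_j(d)$ is positive and proportional to $h$. Since $(1+\delta)/(1-\delta)<e^{3\delta}$, each triple matches at most one of the candidates $h=Be^{3\delta i}$, where $i$ is an integer with $0\le i\le\epsilon L/(3\delta)$. There are at least $\epsilon L/(3\delta)$ candidates. Choose one with the fewest matching triples. The number of matched steps in its run is at most
$$\frac{7Mk}\epsilon\cdot\frac{3\delta}{\epsilon L}=\frac{336\,M^2k}{\epsilon^4LT}\le\frac{336}{144}\,\epsilon^2T\le\frac{\epsilon T}4 .$$

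By Lemma 2(a), an unmatched step increases the slack by at least
$$\delta\,Q_j'(d)=\delta\theta\,\frac{2y}{1+y^2}\,Q_j(d)\ge\epsilon\delta\theta\,S.$$
Here we used $y=y_j(d)\in[\sqrt\epsilon,3]$ and $V\ge0$. The slack never decreases and stays between $h$ and $he^{2\theta M}$. Since $\ln(1+\epsilon\delta\theta)\ge\epsilon\delta\theta/2$, there are at most $4M/(\epsilon\delta)=\epsilon T/4$ unmatched steps.

The run thus has at most $\epsilon T/2<\lfloor\epsilon T\rfloor$ steps, so it stops because $d=M$. □

*Proof of Theorem 3.* At the end of the run in Lemma 4,
$$V\le he^{\theta M+2}\le Be^{(1-\epsilon)L+2}\le e^{2-\epsilon L}\sqrt{TL}\le\sqrt T$$
for $L_\epsilon$ large enough. The regret to expert 1 is then at least $\sigma M-\sqrt T$, which proves the stated bound.

Now take a $B$-safe algorithm with unrestricted memory. We use the observation, going back to Cover [7], that the time and the sum of the signs are all that matter. Let $w_t(d)\ge0$ be the least wealth over sign sequences of length $t$ and sum $d$. Let $b(d,t)$ be the algorithm's bet after a minimizing sequence. Then
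$$w_t(d)+b(d,t)\,x\ge w_{t+1}(d+x)\qquad(x=\pm1).$$
By induction, the $T$-state rule that bets $b(d,t)$ always has wealth at least $w_t(d)\ge0$. The argument above, applied to this rule, gives $w_t(M)\le\sqrt T$ for some $t\le T$. The same regret bound follows for the original algorithm. □

### 5.3 Proof of Theorem 4

We hold an elimination tournament among $2^n$ of the experts, in rounds $i=0,\dots,n-1$. Set
$$\mu=\frac4T,\qquad Y=\Big\lfloor\sqrt{\frac{TL}{24n}}\Big\rfloor,\qquad v_i=2B(1+3\mu Y^2)^i .$$
The hypothesis on $k$ implies $T\ge32Ln$. Hence $Y\ge1$, and so $Y\ge\frac12\sqrt{TL/(24n)}$. Also $3\mu Y^2\le L/(2n)\le1$, which gives $v_{i+1}\le2v_i$ and $v_n\le2Be^{L/2}$.

In each round, split the surviving experts into two equal halves. The sign $x$ gives gain $(1+x)/2$ to the first half, $(1-x)/2$ to the second, and $1/2$ to all other experts. The average gain is $1/2$, so the wealth changes by $bx$, where $b$ is half the difference between the weights on the two halves.

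Let $d$ be the sum of the signs in the current round. Given the earlier rounds, it determines $z$. The round ends when $|d|=Y$. The winning half survives, and its lead over the average has grown by $Y/2$.

In round $i$, the adversary uses the $Q$-rule for
$$Q(d)=v_i\big(1+\mu(d^2+2hd)\big),$$
with $h\in\{0,4L,8L,\dots\}\cap[0,Y]$ chosen at the start of the round as follows. Say that a configuration with $|d|<Y$ *matches* $h$ if $|b-Q'(d)|<4L\mu v_i$. Consecutive candidates change $Q'(d)$ by $8L\mu v_i$, so each configuration matches at most one. There are fewer than $2Yk$ configurations and more than $Y/(4L)$ candidates. We can therefore choose an $h$ matched by at most $8Lk$ configurations.

For $|d|\le Y$ we have $Q(d)\le v_{i+1}$, which is the initial value of the next round's quadratic. Thus the slack starts at $B$ and never decreases. In round $i$, up to time $T$, safety gives $S\le Q(d)\le v_{i+1}\le2v_i$.

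We show by induction that every round ends by time $T/2$. Suppose round $i$ starts by that time. Each step adds at least $\mu v_i$ to the slack, so $\lceil T/2\rceil$ steps would make $S>2v_i$. The round therefore ends by time $T$. Within the round, the next configuration is a function of the current one, so the fact that the round ends means that no configuration repeats. Hence rounds $0,\dots,i$ contain at most $8Lkn\le T/4$ matched steps.

An unmatched step in any round $i'\le i$ adds at least $4L\mu v_{i'}\ge(8L/T)S$ to the slack. The slack grows in total by a factor of at most $v_n/B\le e^L$, and $\ln(1+8L/T)\ge4L/T$. So these rounds contain at most $T/4$ unmatched steps. This completes the induction.

At the end, the surviving expert leads the average by $nY/2\ge\sqrt{TLn}/20$. The algorithm leads it by less than
$$v_n\le2e^{-L/2}\sqrt{2Tn}\le\sqrt{TLn}/40,$$
where we used $\log_2N\le2n$ and $L\ge8$. Its regret is therefore at least $\sqrt{TLn}/40$. □
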